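\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}

\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\WNR}{\mathrm{WNR}}
\newcommand{\HNR}{\mathrm{HNR}}
\newcommand{\DWR}{\mathrm{DWR}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Proof}{\noindent{\bf Proof}\par\nopagebreak}
\newcommand{\Step}[2]{\begin{enumerate}[start=#1]\item #2\end{enumerate}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Report on the strong-host limits of Dirty Paper Coding Estimation\\
over multipath and other block-varying channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Notation}

Consider signals split into $n$ blocks, each block being a vector of $\mathbb R^\ell$. In the $j$th block, $\bm X_j$ stands for the host, $\bm W_j$ for the watermark, and $\bm T_j$ for the channel parameter. The watermarked and received signals are
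\begin{equation*}
\bm Y_j=\bm X_j+\bm W_j,\qquad \bm Z_j=H(\bm T_j)\bm Y_j+\bm N_j ,
\end{equation*}
where $H(\cdot)$ is a known family of $\ell\times\ell$ matrices. The sequences $\bm X_j\sim\mathcal N(\bm 0,\sigma_X^2I)$, $\bm N_j\sim\mathcal N(\bm 0,\sigma_N^2I)$ and $\bm T_j\sim f_{\bm T}$ are i.i.d.\ and mutually independent. Neither end is told $\bm T_j$.

A {\it code} uses a key $K$ of unlimited size and a message $M$ uniform on $\lceil e^{nR}\rceil$ values, independent of each other and of those three sequences. The embedder computes $\bm W^n$ from $(K,M,\bm X^n)$, subject to $\sum_j\E\|\bm W_j\|^2\le n\ell\sigma_W^2$. The decoder computes $\hat M$ and $\hat{\bm T}^n$ from $(K,\bm Z^n)$. A pair $(R,\mathcal E)$ is {\it achievable} if, for some sequence of codes,
\begin{equation*}
\Pr(\hat M\ne M)\to0,\qquad \limsup_{n\to\infty}\frac1n\sum_{j=1}^n\E\|\hat{\bm T}_j-\bm T_j\|^2\le\mathcal E .
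\end{equation*}
The capacity $\mathsf C$ is the supremum of the achievable $R$, in nats per block, and $\MSE$ is the infimum of the achievable $\mathcal E$. Without a watermark the least error is
$\MSE_{\rm blind}\triangleq\mathrm{mmse}(\bm T\,|\,H(\bm T)\bm X+\bm N)$. We write
\begin{equation*}
\WNR\triangleq\sigma_W^2/\sigma_N^2,\qquad \HNR\triangleq\sigma_X^2/\sigma_N^2,\qquad \DWR\triangleq\sigma_X^2/\sigma_W^2 .
\end{equation*}

The Dirty Paper Coding Estimation (DPCE) scheme of Comesa\~na-Alfaro and P\'erez-Gonz\'alez \cite{CP} deals with a single gain shared by all the samples. In that scheme a stronger host gives a better estimate. The aim of this report is to determine, over all codes, when a weak watermark can still exploit a strong host if the channel is more than a gain and changes between blocks.

Only ratios of variances matter, so in the proofs $\sigma_X=1$ and $\sigma_W,\sigma_N\le1$. The law of the host is then $\gamma\triangleq\mathcal N(\bm 0,I)$. The letter $C$ denotes constants that may change from line to line, and $\mathbb G$ denotes the Gaussian integers. We fix a smooth $\psi\ge0$, supported in the unit disc of $\mathbb C$, with $\sum_{z\in\mathbb G}\psi(\cdot-z)=1$.

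\section{Hypotheses}

Two classes of channels will be studied:
\begin{itemize}
\item {\bf Hypothesis 1} ({\it analytic channel}). The density $f_{\bm T}$ lives on a connected open subset $\Theta$ of a Euclidean space. The map $H:\Theta\to GL_\ell(\mathbb R)$ is real-analytic. The variables $\|\bm T\|$, $\|H(\bm T)\|$ and $\log|\det H(\bm T)|$ have finite second moments.
\item {\bf Hypothesis 2} ({\it multipath channel}). A block has $L$ complex samples, so $\ell=2L$. The parameter takes values in $\mathbb C^k$, with $1\le k<L$, and $f_{\bm T}$ is a Schwartz function. For distinct complex numbers $\omega_0,\ldots,\omega_{L-1}$,
\begin{equation*}
H(\bm t)=\diag\big(G_{\bm t}(\omega_0),\ldots,G_{\bm t}(\omega_{L-1})\big),\qquad G_{\bm t}(\omega)\triangleq\sum_{l=0}^{k-1}t_l\omega^l .
\end{equation*}
\end{itemize}
Hypothesis 2 implies Hypothesis 1, once the hyperplanes $G_{\bm t}(\omega_i)=0$ are removed. It allows Rayleigh and Rician taps with any nonsingular covariance. If the $\omega_i$ are the $L$th roots of unity, it describes circular filtering with $k$ taps in the DFT domain, as in OFDM. Read in the time domain, it describes band-limited or polynomial fading.

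Under Hypothesis 1, let $\mathfrak g$ be the real Lie algebra generated by all the matrices $H(\bm t)^{-1}\partial_iH(\bm t)$, $\bm t\in\Theta$. We define
\begin{equation*}
r\triangleq\ell-\max_{\bm y\in\mathbb R^\ell}\dim(\mathfrak g\bm y).
\end{equation*}
This is the number of independent functions of $\bm y$ that are locally invariant to changes of the channel.

\section{Fundamental bounds}

\subsection{Multipath channels}

Fix $a>1$ and let $\WNR\to\infty$ with $\HNR=\WNR^a$. A pair of non-negative exponents $(d_R,d_E)$ is {\it attainable} if there are achievable pairs with
$R\ge(d_R-o(1))\log\WNR$ and $\mathcal E\le\WNR^{-d_E+o(1)}$.

\begin{theorem}\label{th:multi}
Assume Hypothesis 2, with $L$, $k$, the $\omega_i$ and $f_{\bm T}$ fixed. Let $a>1$ and
\begin{equation*}
d(a)\triangleq[L-1-(k-1)a]^+ .
\end{equation*}
\begin{enumerate}[label=(\roman*)]
\item Every attainable pair satisfies
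\begin{equation}
d_R+\min(d_E,a-1)\le d(a),\qquad d_E\le a. \label{eq:region}
\end{equation}
\item Every pair that satisfies (\ref{eq:region}), with the first inequality strict, is attainable.
\item If $(k-1)a>L-1$, then $\mathsf C=O(\WNR^{-c})$ for some $c>0$, and $\MSE_{\rm blind}-\MSE\to0$.
\end{enumerate}
\end{theorem}

Hence, for $a\ne L/k$, (\ref{eq:region}) is the closure of the set of attainable pairs. For every $a>1$,
\begin{equation}
\mathsf C=\big[(L-1)\log\WNR-(k-1)\log\HNR\big]^++o(\log\WNR). \label{eq:capacity}
\end{equation}
The estimation problem has three regimes, the last of which is absent for $k=1$:
\begin{itemize}
\item $1<a<\frac Lk$. Here $\MSE=\HNR^{-1+o(1)}$, as if the whole host were a pilot.
\item $\frac Lk<a<\frac{L-1}{k-1}$. Here $\MSE=\WNR^{-d(a)+o(1)}$. The exponent drops by one at $a=L/k$, and for $k\ge2$ a stronger host is now harmful.
\item $a>\frac{L-1}{k-1}$. Here the payload vanishes and no code improves on blind estimation, even though $\WNR\to\infty$.
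\end{itemize}

\subsection{Analytic channels}

\begin{theorem}\label{th:general}
Assume Hypothesis 1. Fix $\WNR>0$ and let $\DWR\to\infty$. Denote by $\underline{\mathsf C}$ and $\overline{\mathsf C}$ the lower and upper limits of $\mathsf C$, and by $\overline{\MSE}$ the upper limit of $\MSE$.
\begin{enumerate}[label=(\roman*)]
\item If $r=0$, then $\overline{\mathsf C}=0$ and $\MSE_{\rm blind}-\MSE\to0$.
\item If $r\ge1$, then $\underline{\mathsf C}>0$. If afterwards $\WNR\to\infty$, both $\underline{\mathsf C}$ and $\overline{\mathsf C}$ equal $(r/2+o(1))\log\WNR$, and
\begin{equation*}
\limsup_{\WNR\to\infty}\overline{\MSE}\le\mathrm{mmse}(\bm T\,|\,\bm X,H(\bm T)\bm X).
\end{equation*}
\end{enumerate}
\end{theorem}

So a positive rate survives an arbitrarily strong host if and only if the channel has a local invariant. This cannot be decided by counting parameters:
\begin{itemize}
\item A positive gain has $r=\ell-1$.
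\item An exponentially drifting gain, $H=\diag(e^{t_1+\nu t_2})_{\nu=1}^\ell$ with $\ell\ge2$, has $r=\ell-2$.
\item A linearly drifting gain, $H=\diag(t_1+\nu t_2)_{\nu=1}^\ell$ with $t_1,t_2>0$, has $r=0$ for every $\ell$. Indeed, the functions $1/(t_1+\nu t_2)$ are linearly independent, so $\mathfrak g$ contains all diagonal matrices.
\item For the same reason, a multipath channel with $k\ge2$ has $r=0$.
\end{itemize}

\subsection{Links with previous works}

For a known channel the host costs nothing \cite{Costa}. For Rayleigh taps and no host, the capacity pre-log is $L-k$ per block \cite{LV}, which is the limit of $d(a)$ as $a\to1$. Formula (\ref{eq:capacity}) shows that, when both impairments are present, the first tap costs $\log\WNR$ and each further tap costs $\log\HNR$. This loss differs from the one in \cite{GS}, where the interference is faded relative to the signal. Here both go through the same channel.

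DPCE was developed for flat channels in \cite{CP,DC}, and the converse in \cite{CP} reveals the transmitted signal to the decoder. That argument gives only the inequality $d_E\le a$. The other standard answer to an unknown channel is to embed in an invariant domain. This was done for gains in \cite{RDM}, and in an approximate way for filters in \cite{DFTRDM}. The schemes below combine those two ideas with Gel'fand--Pinsker coding \cite{GP}. The main contribution is the converses, for which we know of no earlier counterpart. They rely on the smoothing effect of averages over curved sets, and the sources of those techniques are given in the appendices.

\section{Target function definition}\label{sec:target}

A single divergence will control both the payload and the estimation error. Let $\{\psi_b\}_{b\in\mathcal B}$ be a finite partition of unity on $\Theta$. To each block we attach a {\it label} $B_j$, drawn independently with $\Pr(B_j=b\,|\,\bm T_j)=\psi_b(\bm T_j)$, and we put $\bm O_j\triangleq(B_j,\bm Z_j)$. Given a code and a pdf $q$ on $\mathcal B\times\mathbb R^\ell$, the target function is
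\begin{equation*}
\Delta\triangleq\frac1n\,\E\, D\big(P_{\bm O^n|K,M}\,\big\|\,q^{\otimes n}\big).
\end{equation*}
Since $I(M;\bm Z^n|K)\le n\Delta$, Fano's inequality turns any bound on $\Delta$ that holds for all codes into a bound on $\mathsf C$.

Let $q_*$ be the pdf of $\bm O$ when $\bm W=\bm 0$. The two reference pdfs that we will use are
\begin{equation*}
q_0(b,\bm z)\triangleq\frac{c_\ell}{|\mathcal B|\,(1+\|\bm z\|)^{\ell+1}},\qquad q_\beta\triangleq(1-\beta)q_*+\beta q_0 ,
\end{equation*}
where $c_\ell$ is a normalizing constant and $0<\beta\le1/4$.

\subsection{Upper-bound on $\Delta$}

Take a set $\mathcal X$ with $\gamma(\mathcal X)\ge1-\beta$, and a function $\zeta:\Theta\to[0,1]$ with $\E\zeta(\bm T)\ge1-\beta$. For $g\ge0$ on $\mathcal B\times\mathbb R^\ell$, define
\begin{equation*}
\mathcal Ag(\bm y)\triangleq\E\big[\zeta(\bm T)\,g(B,H(\bm T)\bm y+\bm N)\big],\qquad
\mathcal Mg(\bm x)\triangleq\sup_{\|\bm w\|^2\le\ell\sigma_W^2/\beta}\mathcal Ag(\bm x+\bm w).
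\end{equation*}
For $p\ge1$, Jensen's inequality gives
\begin{equation}
\|\mathcal Ag\|_{L^p(\gamma)}\le\|g\|_{L^p(q_*)}\le(1-\beta)^{-1/p}\|g\|_{L^p(q_\beta)} . \label{eq:jensen}
\end{equation}

\begin{lemma}\label{lem:target}
Assume Hypothesis 1. Let $q\ge\beta q_0$, $p\ge1$ and $C_*\ge1$. If
$\int_{\mathcal X}(\mathcal Mg)^p\,d\gamma\le C_*\|g\|_{L^p(q)}^p$ for all $g\ge0$, then every code has
\begin{equation*}
\Delta\le\log C_*+C\sqrt\beta\,\log\big(|\mathcal B|(2+\WNR)\big),
\end{equation*}
where $C$ depends only on $\ell$, $p$ and the law of $H(\bm T)$.
\end{lemma}

The proof has three steps. The first is the telescoping argument of \cite{GP}. The second uses the standard duality between entropy and functional inequalities \cite{CC}.

\Step{1}{Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Put $U\triangleq(J,K,M,\bm O^{J-1},\bm X_{J+1}^n)$, and drop the subscript $J$. Then $I(U;\bm X)<\infty$ and
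\begin{equation}
\Delta=\E\big[D(P_{\bm O|U}\|q)-D(P_{\bm X|U}\|\gamma)\big]. \label{eq:single}
\end{equation}}

\Proof
Let $D_j\triangleq\E D(P_{\bm O^j,\bm X_{j+1}^n|K,M}\|q^{\otimes j}\otimes\gamma^{\otimes(n-j)})$, so $D_0=0$ and $D_n=n\Delta$. Each $D_j$ is finite, because the conditional densities of $\bm O^j$ are bounded and $\E\log(1/q(\bm O_i))<\infty$ for all $i$. Apply the chain rule to $\bm O_j$ in $D_j$ and to $\bm X_j$ in $D_{j-1}$. The common term cancels, and $D_j-D_{j-1}$ is the right side of (\ref{eq:single}) conditioned on $J=j$. Summing over $j$ proves the step.

\medskip
Note that $\bm X\sim\gamma$, that $\E\|\bm W\|^2\le\ell\sigma_W^2$, and that $(\bm T,B,\bm N)$ is independent of $(U,\bm X,\bm W)$. Let $S_1$ indicate the event $\{\bm X\in\mathcal X,\ \|\bm W\|^2\le\ell\sigma_W^2/\beta\}$. Let $S_2$ be a fresh bit that equals one with probability $\zeta(\bm T)$, and put $S\triangleq(S_1,S_2)$. Each value $s\ne(1,1)$ has probability at most $2\beta$.

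Replacing $U$ by $(U,S)$ does not decrease the first term of (\ref{eq:single}). It increases the second by at most the entropy of $S$, which is $O(\sqrt\beta)$. It therefore suffices to bound
\begin{equation*}
\Delta_s\triangleq\E\big[D(P_{\bm O|U,S}\|q)-D(P_{\bm X|U,S}\|\gamma)\,\big|\,S=s\big].
\end{equation*}

\Step{2}{$\Delta_{(1,1)}\le\log C_*+2p\beta$.}

\Proof
Condition on $U=u$ and $S=(1,1)$, and let $g^p$ be the conditional pdf of $\bm O$ divided by $q$. Then $\|g\|_{L^p(q)}=1$. With all expectations conditional, Jensen's inequality and the Donsker--Varadhan inequality give
\begin{equation*}
p\,\E\log g(\bm O)\le p\,\E\log\frac{\mathcal Ag(\bm Y)}{1-\beta}
\le\E\log(\mathcal Mg(\bm X))^p+2p\beta
\le D(P_{\bm X|u,S}\|\gamma)+\log C_*+2p\beta .
\end{equation*}

\Step{3}{For $s\ne(1,1)$, $\Pr(S=s)\Delta_s\le C\sqrt\beta\log(|\mathcal B|(2+\WNR))$.}

\Proof
Condition on $S=s$. The pair $(\bm T,B)$ is still independent of $(U,\bm X,\bm W)$, and $\bm N$ is independent of all of them. Put $U'\triangleq(U,\bm T,B)$. The entropy of $B$ is non-negative and the density of $\gamma$ is at most one, so
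\begin{equation*}
\Delta_s\le h(\bm X|U')-h(\bm Z|U')+\E\log(1/q(\bm O)).
\end{equation*}
Moreover,
\begin{align*}
h(\bm X|U')-h(\bm Z|U')&=h(\bm X|\bm Z,U')-h(\bm Z|\bm X,U')\\
&\le h(H(\bm T)\bm W+\bm N)-\E\log|\det H(\bm T)|-h(\bm N)\\
&\le\frac\ell2\log\Big(1+\frac{C\,\WNR}{\Pr(S=s)}\Big)-\E\log|\det H(\bm T)| .
\end{align*}
We also have $\log(1/q(\bm O))\le\log(|\mathcal B|/\beta)+C(1+\|\bm Z\|)$. Multiply by $\Pr(S=s)\le2\beta$. The terms in $\|\bm Z\|$ and $\log|\det H(\bm T)|$ contribute $O(\sqrt\beta)$ by the Cauchy--Schwarz inequality, and the lemma follows.

\subsection{Links between $\Delta$ and the estimation error}

\begin{lemma}\label{lem:blind}
Assume Hypothesis 1. For each $\delta>0$ there is a finite smooth partition of unity with bounded derivatives, depending only on $\delta$ and $f_{\bm T}$, such that for $q=q_\beta$ every code satisfies
\begin{equation*}
\frac1n\sum_j\E\|\hat{\bm T}_j-\bm T_j\|^2\ge\MSE_{\rm blind}-\delta-C_\delta(\sqrt\Delta+\beta).
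\end{equation*}
\end{lemma}

\Proof
Take functions with small supports that cover a large ball, and one more function for the remainder. Then there are points $\bm t_b$ such that $\E\|\bm T-\bm t_B\|^2$ is as small as desired. The square root of an mmse is $1$-Lipschitz in $L^2$, so we may assume that replacing $\bm T$ by $\bm t_B$ changes any mmse by at most $\delta/2$.

By the chain rule and the superadditivity of divergence from a product law,
\begin{equation*}
n\Delta\ge\sum_j\Big[D(P_{\bm Z_j}\|q_{\bm Z})+\E D\big(P_{B_j|\bm Z^n,K,M}\,\|\,q(\cdot|\bm Z_j)\big)\Big],
\end{equation*}
where $q_{\bm Z}$ is the marginal of $q$. Since $\bm t_B$ is bounded, Pinsker's inequality shows that the average over $j$ of $\mathrm{mmse}(\bm t_{B_j}|\bm Z^n,K,M)$ is within $C_\delta\sqrt\Delta$ of the value of $\mathrm{mmse}(\bm t_B|\bm Z)$ under $q$. That value is within $C_\delta\beta$ of its value under $q_*$, which proves the lemma.

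\medskip
The labels of Lemma~\ref{lem:blind} will be called {\it coarse}.

\section{Multipath channel analysis}

\subsection{Achievability}\label{sec:ach}

We use the following form of the Gel'fand--Pinsker theorem. Let $(U,\bm X,\bm W)$ have $\bm X\sim\gamma$, $\E\|\bm W\|^2\le\ell\sigma_W^2$ and $I(U;\bm X)<\infty$, and let $\phi$ be any estimator. Then $(R,\mathcal E)$ is achievable whenever
\begin{equation}
0\le R<I(U;\bm Z)-I(U;\bm X),\qquad \mathcal E>\E\|\bm T-\phi(U,\bm Z)\|^2 . \label{eq:GP}
\end{equation}
Indeed, take the construction in \cite[Lemma 2 and proof of Theorem 2]{LA}, and keep its Poisson process in the key. The blocks are then exactly i.i.d.\ with the prescribed law. The decoder recovers $(M,U^n)$ except with probability at most
\begin{equation*}
\E\min\big(1,\lceil e^{nR}\rceil e^{\imath(U^n;\bm X^n)-\imath(U^n;\bm Z^n)}\big)\to0 ,
\end{equation*}
where $\imath$ is the information density. It then applies $\phi$, clipped to a large ball, to each block.

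Let $\sigma_W\le\tau\le1$. Take $\bm W\sim\mathcal N(\bm 0,\sigma_W^2I)$ and $V$ uniform on the complex disc $|V-1|\le\tau/2$, independent of each other and of $\bm X$. The auxiliary variable is the watermarked signal with a blurred gain,
\begin{equation*}
\bm U\triangleq V(\bm X+\bm W).
\end{equation*}

Split $\bm U$ into its components $U_\parallel$ along $\bm X$ and $\bm U_\perp$ orthogonal to $\bm X$. Then
\begin{equation*}
h(\bm U|\bm X)\ge h(U_\parallel|\bm X,\bm W)+h(\bm U_\perp|\bm X,V,W_\parallel)\ge\log\tau^2+(L-1)\log\sigma_W^2-C ,
\end{equation*}
while $h(\bm U)\le C$.

Let $F$ be the $L\times k$ matrix $(\omega_i^l)$, so that
\begin{equation*}
\bm Z=\diag(\bm U)F\,(\bm T/V)+\bm N .
\end{equation*}
Given $\bm U$, the projection of $\bm Z$ on a known subspace of complex dimension $L-k$ is pure noise. Hence $h(\bm Z|\bm U)\le(L-k)\log\sigma_N^2+C$. Also $h(\bm Z)\ge h(H(\bm T)\bm Y|\bm T)\ge-C$. Altogether,
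\begin{equation}
I(\bm U;\bm Z)-I(\bm U;\bm X)\ge(L-1)\log\WNR-(k-1)\log\HNR-\log\tau^{-2}-C. \label{eq:rate}
\end{equation}

Any $L-1$ rows of $F$ have rank $k$. The least-squares estimate of $\bm T/V$ therefore has mean squared error at most $C\sigma_N^2\,\E\,U_{(2)}^{-2}$, where $U_{(2)}$ is the second smallest modulus among the entries of $\bm U$. This expectation is bounded, since $\Pr(U_{(2)}\le s)\le Cs^4$. Used as an estimate of $\bm T$, it has error at most $C(\tau^2+\sigma_N^2)$. Choosing $\tau^2=\WNR^{-d_E}$ proves Theorem~\ref{th:multi}(ii) for $d_E\le a-1$.

For $a-1<d_E\le a$, take $V=1$. Now $h(\bm U|\bm X)=L\log\sigma_W^2+O(1)$, so (\ref{eq:rate}) holds with $\tau=\sigma_W$, and the error is at most $C\sigma_N^2$. This completes (ii).

\subsection{Converse}\label{sec:conv}

Put
\begin{equation*}
m\triangleq L-1,\qquad p\triangleq2L+1,\qquad \beta\triangleq\sigma_N^c,\qquad \Xi\triangleq\frac{\WNR^{L-1}}{\HNR^{k-1}},
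\end{equation*}
where $c\in(0,1)$ is fixed and small enough that $\sigma_W\le\beta^3$. We write $x\lessapprox y$ if $x\le C'\beta^{-C}y$ for all large $\WNR$. The constant $C'$ may depend on $c$, but the exponent $C$ may not.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. We choose
\begin{gather*}
\mathcal X\triangleq\{\bm x\in\mathbb C^L:\beta\le|x_i|\le1/\beta\text{ for all }i\},\\
\zeta(\bm t)\triangleq\chi(\beta\|\bm t\|)\,\big[1-\chi(|t_{k-1}|/\beta)\big]\prod_i\big[1-\chi(|G_{\bm t}(\omega_i)|/\beta)\big].
\end{gather*}
Each of them discards a probability $O(\beta^2)\le\beta$. Two kinds of labels are treated together:
\begin{itemize}
\item {\it Coarse labels}, for which we set $\tau\triangleq1$.
\item {\it Fine labels}, for which we set $\tau\triangleq\sigma_W$. They are given by $\psi_b(\bm t)\triangleq\psi((G_{\bm t}(\omega_0)-b)/\sigma_W)$ for $b\in\sigma_W\mathbb G$ with $|b|\le\beta^{-2}$. One more label takes the remainder, which vanishes on the support of $\zeta$.
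\end{itemize}
In both cases $|\mathcal B|\lessapprox\tau^{-2}$. Let $\|g_b\|$ be the $L^p$ norm of $g(b,\cdot)$ under the density $c_\ell(1+\|\bm z\|)^{-\ell-1}$, and let $\mathcal A_bg$ be the contribution of the label $b$ to $\mathcal Ag$.

The key idea is to factor the filter into first-order sections and take logarithms. For $\bm v=(v_0,\bm v')\in\mathbb C\times\mathbb C^m$, define
\begin{equation*}
\Phi(\bm v)\triangleq(e^{v_0},e^{v_0+v_1},\ldots,e^{v_0+v_m}),\qquad
\Gamma(\theta)\triangleq\Big(\log\frac{\omega_i-\theta}{\omega_0-\theta}\Big)_{i=1}^m .
\end{equation*}
If $G_{\bm t}$ has roots $\theta_1,\ldots,\theta_{k-1}$ and $G_{\bm t}(\omega_0)=e^s$, then
\begin{equation}
H(\bm t)\Phi(\bm v)=\Phi\Big(v_0+s,\ \bm v'+\sum_{l=1}^{k-1}\Gamma(\theta_l)\Big), \label{eq:factor}
\end{equation}
for any branches of the logarithm. Each root thus contributes an average over a complex curve.

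\Step{1}{Fix $C_1$. On the ball $\|\bm v\|\le C_1\log(1/\beta)$, the function $(\mathcal A_bg)\circ\Phi$ agrees with
\begin{equation}
u(\bm v)\triangleq\sum_\nu\int\alpha_\nu(s)\,(A_{\nu,1}\cdots A_{\nu,k-1}f)(v_0+s,\bm v')\,ds, \label{eq:u}
\end{equation}
where
\begin{equation}
\|f\|_p+\sigma_N\|\nabla f\|_p\lessapprox\|g_b\|,\qquad
\sum_\nu\big(\|\alpha_\nu\|_1+\tau\|\nabla\alpha_\nu\|_1\big)\lessapprox\tau^2 . \label{eq:f}
\end{equation}
Each operator $A_{\nu,l}$ has the form
\begin{equation}
f\mapsto\int_{\mathbb C} f\big(v_0,\bm v'+\Gamma(\theta_*+\beta^3t)\big)\varphi(t)\,dt , \label{eq:curveop}
\end{equation}
with $\varphi$ supported in the unit disc, $\|\varphi\|_{C^1}\le1$, $|\theta_*|\le C\beta^{-2}$ and $|\theta_*-\omega_i|\ge\beta^2/C$ for all $i$.}

\Proof
Let $\tilde g_b$ be the convolution of $g(b,\cdot)$ with the noise pdf. Then
\begin{equation*}
\mathcal A_bg(\bm y)=\int(f_{\bm T}\zeta\psi_b)(\bm t)\,\tilde g_b(H(\bm t)\bm y)\,d\bm t .
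\end{equation*}
On the support of $\zeta$, Cauchy's bound on roots gives $|\theta_l|\le C\beta^{-2}$. Also $|\theta_l-\omega_i|\ge\beta^2/C$, because $|G_{\bm t}(\omega_i)|\ge\beta$ and $|G_{\bm t}'|\le C/\beta$ near $\omega_i$.

The map $(s,\theta)\mapsto\bm t$ is holomorphic. With $s$ taken modulo $2\pi\mathrm i$, it is $(k-1)!$-to-one almost everywhere. Change variables, and unfold the period in $s$ with a fixed smooth cutoff whose translates add up to one. This yields a smooth, compactly supported amplitude in $(s,\theta)$. Its $\theta$-derivatives of any fixed order are $\lessapprox1$, and one additional $s$-derivative costs a factor $\lessapprox1/\tau$. Its support projects onto a set of $s$ of area $\lessapprox\tau^2$.

Split the amplitude smoothly into $\lessapprox1$ pieces, each supported in $\theta$ on a product of discs of radius $\beta^3/2$. Expand each piece in a Fourier series in $\theta$, and multiply the series by a product of bumps supported on the doubled discs. This separates the variables. A fixed number of $\theta$-derivatives makes the series summable after the factors are normalized in $C^1$. We obtain the second bound in (\ref{eq:f}).

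Choose branches of $\Gamma$ with bounded imaginary parts. All the arguments of $\Phi$ in (\ref{eq:factor}) then lie in a ball of radius $C_2\log(1/\beta)$, so (\ref{eq:u}) holds with
\begin{equation*}
f(\bm v)\triangleq\chi\Big(\frac{\|\bm v\|}{C_2\log(1/\beta)}\Big)\tilde g_b(\Phi(\bm v)).
\end{equation*}
A shift by $\bm y$ changes the weight $(1+\|\bm z\|)^{-\ell-1}$ by at most a factor $(1+\|\bm y\|)^{\ell+1}$. Minkowski's inequality therefore gives $\|\tilde g_b\|+\sigma_N\|\nabla\tilde g_b\|\le C\|g_b\|$. On the support of $f$, the map $\Phi$, its derivative, its inverse Jacobian and its multiplicity are all $\lessapprox1$. The first bound in (\ref{eq:f}) follows.

\Step{2}{Let $u=\sum_\lambda u_\lambda$, $\lambda=1,2,4,\ldots$, be a Littlewood--Paley decomposition in the variable $\bm v'$, and let $\kappa\triangleq(k-1)(2-c)$. Then
\begin{equation}
\|u_\lambda\|_p+\tau\|\nabla_{v_0}u_\lambda\|_p+\lambda^{-1}\|\nabla_{\bm v'}u_\lambda\|_p
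\lessapprox e_\lambda\triangleq\frac{\tau^2\lambda^{-\kappa/p}}{1+\lambda\sigma_N}\|g_b\| . \label{eq:LP}
\end{equation}}

\Proof
With $\Omega(\theta)\triangleq\prod_{i=0}^m(\theta-\omega_i)$, we have
\begin{equation*}
\Gamma_i'(\theta)=\frac{(\omega_i-\omega_0)\prod_{l\ne0,i}(\theta-\omega_l)}{\Omega(\theta)} .
\end{equation*}
The numerators are nonzero multiples of the Lagrange basis of the polynomials of degree less than $m$. Consequently
\begin{equation*}
\frac{d}{dt}\Gamma(\theta_*+\beta^3t)=w(t)\,Q_*\,(1,t,\ldots,t^{m-1})^T,\qquad w(t)\triangleq\frac{\Omega(\theta_*)}{\Omega(\theta_*+\beta^3t)},
\end{equation*}
for a constant matrix with $\|Q_*\|+\|Q_*^{-1}\|\lessapprox1$. For small $\beta$ we have $1/2\le|w|\le2$ on $|t|<4$.

After the change of variables $Q_*$, Lemma~\ref{lem:curve} in App.~\ref{app:curve} applies with $\varepsilon=c$. It shows that (\ref{eq:curveop}) has norm $\lessapprox\lambda^{-(2-c)/p}$ on functions whose $\bm v'$-frequencies have size about $\lambda$. For the low-frequency piece $\lambda=1$ this bound is trivial.

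All the operators in (\ref{eq:u}) are convolutions, so they preserve frequency supports and the $k-1$ gains multiply. By (\ref{eq:f}), the $\lambda$th piece of $f$ has norm $\lessapprox(1+\lambda\sigma_N)^{-1}\|g_b\|$. This bounds $\|u_\lambda\|_p$. The $v_0$-derivative is placed on $\alpha_\nu$, and the $\bm v'$-derivative is bounded by Bernstein's inequality.

\Step{3}{With norms on the left taken in $L^p(\mathcal X,\gamma)$,
\begin{equation}
\|\mathcal Ag\|\lessapprox\|g\|_{L^p(q_0)},\qquad
\|\mathcal Mg-\mathcal Ag\|\lessapprox\big(\sigma_W/\tau+\Xi^{1/p}\big)\|g\|_{L^p(q_0)} . \label{eq:max}
\end{equation}}

\Proof
Every $\bm x\in\mathcal X$ equals $\Phi(\bm v)$ with $\|\bm v\|\le C\log(1/\beta)$. The vectors $\bm w$ allowed in $\mathcal M$ move $\bm v$ by at most $\varrho\triangleq C\sigma_W\beta^{-3/2}$. In these coordinates $\gamma$ has density $\lessapprox1$. So it is enough to bound the $L^p(\mathbb C^L)$ norms of $u$ and of
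\begin{equation*}
\mathrm{osc}\,u\triangleq\sup_{\|\bm y\|\le\varrho}|u(\cdot+\bm y)-u| .
\end{equation*}
Since $p>2L$, Morrey's inequality and a rescaling give, for all $\varrho_0,\varrho_1>0$,
\begin{equation*}
\Big\|\sup_{|y_0|\le\varrho_0,\ \|\bm y'\|\le\varrho_1}|u_\lambda(\cdot+\bm y)-u_\lambda|\Big\|_p
\le C\big(\varrho_0\|\nabla_{v_0}u_\lambda\|_p+\varrho_1\|\nabla_{\bm v'}u_\lambda\|_p\big).
\end{equation*}
If $\lambda\varrho\le1$, this and (\ref{eq:LP}) give $\|\mathrm{osc}\,u_\lambda\|_p\lessapprox(\varrho/\tau+\lambda\varrho)e_\lambda$.

If $\lambda\varrho>1$, cover $\{\|\bm y'\|\le\varrho\}$ by $C(\lambda\varrho)^{2m}$ balls of radius $1/\lambda$. Use $\varrho_0=\varrho$ and $\varrho_1=1/\lambda$ on each ball, and add the $p$th powers. As $\varrho/\tau\lessapprox1$, we get $\|\mathrm{osc}\,u_\lambda\|_p\lessapprox(\lambda\varrho)^{2m/p}e_\lambda$.

In both cases $\|\mathrm{osc}\,u_\lambda\|_p\lessapprox(\sigma_W/\tau+(\lambda\sigma_W)^{2m/p})e_\lambda$. Now $\sum_\lambda(1+\lambda\sigma_N)^{-1}\lessapprox1$. Since $0<2m-\kappa<p$, we also have
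\begin{equation*}
\sum_\lambda\frac{(\lambda\sigma_W)^{2m/p}\lambda^{-\kappa/p}}{1+\lambda\sigma_N}\le C\big(\WNR^m\sigma_N^\kappa\big)^{1/p}\lessapprox\Xi^{1/p}.
\end{equation*}
Finally, sum over the labels. By H\"older's inequality, $\sum_b\tau^2\|g_b\|\le\tau^2|\mathcal B|\,\|g\|_{L^p(q_0)}\lessapprox\|g\|_{L^p(q_0)}$.

\Step{4}{Theorem~\ref{th:multi}(iii) holds.}

\Proof
Use coarse labels and $q=q_\beta$. Both $\sigma_W$ and $\Xi$ are negative powers of $\WNR$, and $\|g\|_{L^p(q_0)}\le\beta^{-1/p}\|g\|_{L^p(q)}$. If $c$ is small enough, (\ref{eq:jensen}) and (\ref{eq:max}) allow us to take $C_*=1+O(\beta)$. Lemma~\ref{lem:target} then gives $\Delta=O(\sqrt\beta\log\WNR)$ for all codes, which is the claim on $\mathsf C$. The claim on $\MSE$ follows from Lemma~\ref{lem:blind}, since $\delta$ is arbitrary.

\Step{5}{Theorem~\ref{th:multi}(i) holds.}

\Proof
Use fine labels and $q=q_0$. By (\ref{eq:max}) we can take $C_*\lessapprox1+\Xi$, so
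\begin{equation*}
\Delta\le(d(a)+Cc+o(1))\log\WNR ,
\end{equation*}
with $C$ independent of $c$. The pdf $q_0$ is a product in $(b,\bm z)$, and the labels are i.i.d.\ and independent of $(K,M)$. Hence
\begin{equation*}
n\Delta\ge I(M,B^n;\bm Z^n|K)\ge I(M;\bm Z^n|K)+\sum_jI(B_j;\hat{\bm T}_j).
\end{equation*}

Let $\mathcal E_j\triangleq\E\|\hat{\bm T}_j-\bm T_j\|^2$. As $f_{\bm T}$ is a Schwartz function, each label has probability $O(\sigma_W^2)$, so $B_j$ has entropy at least $\log\sigma_W^{-2}-O(1)$. Unless it is the remainder label, $B_j$ is a point of $\sigma_W\mathbb G$ within distance $\sigma_W$ of $G_{\bm T_j}(\omega_0)$. Its entropy given $\hat{\bm T}_j$ is therefore at most $\log(1+\mathcal E_j/\sigma_W^2)+O(1)$. By the inequalities of Fano and Jensen, every achievable pair satisfies
\begin{equation*}
R+\log\frac1{\mathcal E+\sigma_W^2}\le(d(a)+Cc+o(1))\log\WNR .
\end{equation*}
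Here $\sigma_W^2=\WNR^{1-a}$ and $c$ is arbitrarily small, so the first inequality in (\ref{eq:region}) follows.

For the second, reveal $\bm Y^n$ to the decoder. The Shannon lower bound gives
\begin{equation*}
k\log(1/\mathcal E_j)-C\le I(\bm T_j;\bm Z_j|\bm Y_j)\le k\log\big(1+C\,\E\|\bm Y_j\|^2/\sigma_N^2\big).
\end{equation*}
By convexity $\mathcal E\ge\sigma_N^2/C$, that is, $d_E\le a$.

\section{Analytic channel analysis}

Now $\WNR$ is fixed and $\sigma_W\to0$. The set where $\dim(\mathfrak g\bm x)=\ell-r$ is open, and its complement is a proper algebraic set. Fix $\beta$. Take a compact subset $\mathcal X$ of that open set and a compact $\mathcal T\subset\Theta$, each with probability at least $1-\beta$. Let $\zeta$ be the indicator of $\mathcal T$. Constants denoted by $C_\beta$ or $c_\beta$ do not depend on $\WNR$.

\subsection{Achievability}

We apply dither modulation to local invariants, in the spirit of \cite{RDM}. Near $\mathcal X$ the subspaces $\mathfrak g\bm y$ form an involutive distribution of constant rank. By Frobenius' theorem, each point of $\mathcal X$ has a neighborhood with a submersion into $\mathbb R^r$ whose derivative annihilates $\mathfrak g\bm y$.

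Let $A(\bm t)\triangleq H(\bm t')^{-1}H(\bm t)$. As recalled in App.~\ref{app:group}, this matrix lies in the connected Lie group with Lie algebra $\mathfrak g$. Hence $(\partial_iA)A^{-1}\in\mathfrak g$, and those submersions are constant along $\bm t\mapsto A(\bm t)\bm y$ for $\bm t$ near $\bm t'$. By compactness there are finite partitions $\{\mathcal X_i\}$ of $\mathcal X$ and $\{\mathcal T_l\}$ of $\mathcal T$, points $\bm t_l$, and submersions $F_i$, such that
\begin{equation}
F_i\big(H(\bm t_l)^{-1}H(\bm t)\bm y\big)=F_i(\bm y) \label{eq:invariant}
\end{equation}
for all $\bm t\in\mathcal T_l$ and all $\bm y$ within a fixed distance of $\mathcal X_i$. The arguments stay in a compact part of the domain of $F_i$.

For small $\sigma_W$, any $\bm x\in\mathcal X_i$ can be moved by at most $\sigma_W$ so that $F_i$ takes any prescribed value modulo $c_\beta\sigma_W\mathbb Z^r$. Let $U_0$ be uniform on $\{0,\ldots,Q-1\}^r$ and independent of $\bm X$. If $\bm X\in\mathcal X_i$, the embedder makes $F_i(\bm Y)\equiv c_\beta\sigma_WU_0/Q$. If $\bm X\notin\mathcal X$, it sets $\bm W=\bm 0$.

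With probability at least $1-3\beta$ we have $\bm X\in\mathcal X$, $\bm T\in\mathcal T$ and $\|\bm N\|\le C_\beta\sigma_N$. On that event, (\ref{eq:invariant}) shows that $F_i(H(\bm t_l)^{-1}\bm Z)$ is within $C_\beta\sigma_N$ of $F_i(\bm Y)$. For large $\WNR$ we may thus take $Q=\lfloor\sqrt{\WNR}/C_\beta'\rfloor$, and $U_0$ is then determined on that event by $\bm Z$ and the indices $(i,l)$. These indices have bounded entropy, so
\begin{equation*}
I(U_0;\bm Z)\ge(1-3\beta)\frac r2\log\WNR-C_\beta,\qquad I(U_0;\bm X)=0 .
\end{equation*}
By (\ref{eq:GP}) this proves the lower bound on the pre-log. For an arbitrary $\WNR>0$ and $r\ge1$, spend all the power on a sufficiently small fixed fraction of the blocks. This gives $\underline{\mathsf C}>0$.

For the estimation claim, fix $\delta>0$. Choose a bounded continuous $\phi$ and a finite quantizer $[\cdot]$ such that
\begin{equation*}
\E\|\bm T-\phi([\bm X],H(\bm T)\bm X)\|^2\le\mathrm{mmse}(\bm T|\bm X,H(\bm T)\bm X)+\delta .
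\end{equation*}
Take $U=(U_0,[\bm X])$. The rate drops by at most the entropy of $[\bm X]$, so it remains positive for large $\WNR$. As $\sigma_W\to0$, $\bm Z$ tends to $H(\bm T)\bm X$ in probability, and (\ref{eq:GP}) gives the claim.

\subsection{Converse}

We use $p=2$ and coarse labels, with a single label if $r\ge1$. The part of $g$ outside a large fixed ball can only be reached through the tail of the noise. By the Cauchy--Schwarz inequality it contributes $o(1)\|g\|_{L^2(q_0)}$ to $\mathcal Mg$, uniformly on $\mathcal X$. We may therefore assume that $g$ is supported in that ball, so that its Lebesgue norm satisfies $\|g\|_2\le C_\beta\|g\|_{L^2(q_0)}$.

Put $u\triangleq\mathcal Ag$. Let $\mathcal M^\perp g(\bm x)$ be defined as $\mathcal Mg(\bm x)$, but with the additional constraint $\bm w\perp\mathfrak g\bm x$.

\Step{1}{$\|\mathcal Mg-\mathcal M^\perp g\|_{L^2(\mathcal X)}\le o(1)\|g\|_2$, uniformly in $g$.}

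\Proof
In this step constants may depend on $\beta$ and $\WNR$. For $\bm x\in\mathcal X$, an allowed $\bm w$ can be written as $\bm w^\perp+V\bm x$, with $\bm w^\perp\perp\mathfrak g\bm x$, $V\in\mathfrak g$ and $\|V\|\le C\sigma_W$. Then $\bm x+\bm w=e^V(\bm x+\bm w^\perp)+O(\sigma_W^2)$.

Define $u^*(\bm x)\triangleq\sigma_W\sup_{\|\bm y-\bm x\|\le C\sigma_W}\|\nabla u(\bm y)\|$. The same expression for the noise pdf has bounded integral. The inequalities of Young and Minkowski then give $\|u^*\|_2\le C\|g\|_2$.

Take a $\delta\sigma_W$-net $\{(V_i,\bm w_i)\}$ of the pairs $(V,\bm w^\perp)$. Its size is bounded independently of $\sigma_W$. For $\sigma_W\le\delta$,
\begin{equation*}
|u(\bm x+\bm w)-u(\bm x+\bm w^\perp)|\le C\delta\,u^*(\bm x)+\sum_i\big|(u\circ e^{V_i}-u)(\bm x+\bm w_i)\big| .
\end{equation*}
Apply Lemma~\ref{lem:group} of App.~\ref{app:group} to each label, with weight $f_{\bm T}\zeta\psi_b$ and with $f$ the convolution of $g(b,\cdot)$ and the noise pdf. Each term of the sum has $L^2$ norm $o(1)\|g\|_2$. Letting $\sigma_W\to0$ and then $\delta\to0$ proves the step.

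\Step{2}{Theorem~\ref{th:general}(i) holds.}

\Proof
If $r=0$, then $\mathcal M^\perp g=\mathcal Ag$ on $\mathcal X$. With $q=q_\beta$, Step 1 and (\ref{eq:jensen}) give $C_*=(1-\beta)^{-1}+o(1)$. By Lemma~\ref{lem:target}, $\Delta\le C\sqrt\beta\log(|\mathcal B|(2+\WNR))+o(1)$. Letting $\beta\to0$ gives $\overline{\mathsf C}=0$. Lemma~\ref{lem:blind}, with $\beta\to0$ and then $\delta\to0$, gives the claim on $\MSE$.

\Step{3}{If $r\ge1$, then $\overline{\mathsf C}\le(r/2+o(1))\log\WNR$ as $\WNR\to\infty$.}

\Proof
Let $f_{\bm N}$ be the noise pdf. By Jensen's inequality,
\begin{equation*}
\int_{\mathcal X}(\mathcal M^\perp g)^2\,d\bm x\le\|g\|_2^2\,\sup_{\bm t\in\mathcal T,\ \bm z}\int_{\mathcal X}\sup_{\bm w^\perp}f_{\bm N}\big(\bm z-H(\bm t)(\bm x+\bm w^\perp)\big)\,d\bm x .
\end{equation*}
Split $\mathcal X$ into finitely many pieces on which $(\mathfrak g\bm x)^\perp$ has an orthonormal frame $P(\bm x)$ that extends to a bounded Lipschitz function on $\mathbb R^\ell$. Write $\bm w^\perp=P(\bm x)\bm v$ with $\bm v\in\mathbb R^r$. Take a $\sigma_N$-net of the allowed $\bm v$, which has at most $C_\beta(1+\WNR)^{r/2}$ points. The integrand is at most the sum over this net of
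\begin{equation*}
C_\beta\sigma_N^{-\ell}\exp\big(-c_\beta\|\bm x+P(\bm x)\bm v-H(\bm t)^{-1}\bm z\|^2/\sigma_N^2\big).
\end{equation*}
For small $\sigma_W$ the map $\bm x\mapsto\bm x+P(\bm x)\bm v$ is bi-Lipschitz with constant $2$, so each term integrates to at most $C_\beta$.

Together with Step 1, this gives $C_*\le C_\beta(1+\WNR)^{r/2}$ for $q=q_0$ and small $\sigma_W$. Lemma~\ref{lem:target} yields
\begin{equation*}
\overline{\mathsf C}\le(r/2+C\sqrt\beta)\log(2+\WNR)+C_\beta .
\end{equation*}
As $\beta$ is arbitrary, the proof of Theorem~\ref{th:general} is complete.

\section{Intuitive insights}

The threshold $\Xi=1$ has a simple geometric meaning. The embedder can only move the host slightly, so it needs about $\DWR^{L-1}$ distinct watermarked directions. The unknown filter spreads each of them over a $k$-dimensional subspace. Once thickened by the noise, that subspace occupies a fraction $\HNR^{-(L-k)}$ of the output directions. The product of these two numbers is $1/\Xi$.

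If $\Xi\gg1$, the subspaces can be kept apart. The decoder then finds the channel and the codeword jointly, as in \cite{CP}. If $\Xi\ll1$, the watermark can only remain visible if the subspaces overlap heavily. An invariant embedding achieves this kind of overlap, because many inputs sweep the same orbit. Sect.~\ref{sec:conv} shows that, for a filter, no such overlap improves the exponents beyond what invariance to the common gain already gives.

\subsection{Future work}

The following questions are not settled here:
\begin{itemize}
\item The error exponent at $a=L/k$, and the validity of Theorem~\ref{th:multi}(iii) at $(k-1)a=L-1$.
\item The size of the $o(\log\WNR)$ terms, including their dependence on $L$ and $k$.
\item The counterpart of (\ref{eq:region}) for a general analytic channel.
\end{itemize}

\appendix

\section{A smoothing inequality for complex curves}\label{app:curve}

Let $\Gamma:\{|t|<4\}\to\mathbb C^m$ satisfy $\Gamma'(t)=w(t)(1,t,\ldots,t^{m-1})$, where $w$ is holomorphic and $1/2\le|w|\le2$. For $\varphi$ supported in the unit disc with $\|\varphi\|_{C^1}\le1$, put
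\begin{equation*}
A_\varphi f(\bm v)\triangleq\int_{\mathbb C}f(\bm v+\Gamma(t))\varphi(t)\,dt .
\end{equation*}
The character $\exp(\mathrm i\,\mathrm{Re}\sum_i\xi_iv_i)$ is identified with the polynomial $P(t)=\sum_{i=1}^m\xi_it^{i-1}$, and $\|P\|\triangleq\|\xi\|$. The {\it spectrum} of $f$ is the support of its Fourier transform.

\begin{lemma}\label{lem:curve}
Let $p>\max(2,2m-2)$ and $0<\varepsilon<1$. If the spectrum of $f$ lies in $\{\|P\|\ge\lambda\}$, then
\begin{equation*}
\|A_\varphi f\|_p\le C_{m,p,\varepsilon}\,\lambda^{-(2-\varepsilon)/p}\|f\|_p .
\end{equation*}
\end{lemma}

For real nondegenerate curves the corresponding estimate, with no $\varepsilon$, is due to Ko, Lee and Oh \cite{KLO}, after \cite{PS,BGHS}. The roots of a filter are complex, so we prove the version that we need. The strategy of induction on the degeneracy, rescaling and decoupling comes from those works. Step 3 combines the iteration of \cite{PS} with the classical orthogonality argument based on power sums; see \cite{GGPRY}.

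We will use a rescaling property. Suppose that $\varphi$ is a normalized bump on the disc with center $z$ and radius $\rho$, where $|z|+4\rho\le4$. Substituting $t=z+\rho t'$ shows that $A_\varphi$ is $\rho^2$ times an operator of the same class, up to a translation and a linear change of variables. Under that change the frequency $P$ becomes $\rho P(z+\rho\,\cdot)$.

For $0\le j<m$ we prove the following statement by induction.

\medskip
\noindent$(\mathrm S_j)$ {\it Let $\varepsilon,\eta\in(0,1)$ and $\lambda>0$. Suppose that every $P$ in the spectrum of $f\in L^2\cap L^\infty$ has $\|P\|\le\lambda/\eta$, and that $\max_{i\le j}|P^{(i)}(t)|\ge\eta\lambda$ on the support of $\varphi$. Then, for $s=\max(2,2j)$,}
\begin{equation}
\|A_\varphi f\|_s^s\le C_{m,\varepsilon,\eta}\,\lambda^{\varepsilon-2}\|f\|_\infty^{s-2}\|f\|_2^2 . \label{eq:Sj}
\end{equation}

Inequality (\ref{eq:Sj}) is invariant under linear changes of variables, and it is trivial for bounded $\lambda$. It extends to any larger $s$, because $\|A_\varphi f\|_\infty\le\pi\|f\|_\infty$.

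For $j=0$, the phase of the Fourier multiplier of $A_\varphi$ has gradient of modulus $|Pw|\ge\eta\lambda/2$ and Hessian $O(\lambda)$. One integration by parts bounds the multiplier by $C/\lambda$, and Plancherel's theorem gives $(\mathrm S_0)$.

Now let $j\ge1$ and assume $(\mathrm S_{j-1})$. A small $\delta\in(0,1/2)$, depending only on $j$ and $\varepsilon$, will be fixed in Step 3.

\Step{1}{We may assume that there is $\Lambda\in\mathbb C$, with $|\Lambda|$ comparable to $\lambda$, such that
\begin{equation}
|P^{(j)}(t)/j!-\Lambda|\le\delta|\Lambda|\quad\text{for all }|t|<4\text{ and all }P\text{ in the spectrum.} \label{eq:Lambda}
\end{equation}}

\Proof
Split $f$ smoothly into frequency balls of radius $\delta'\lambda$, and split $\varphi$ into discs of radius $\delta'$. Here $\delta'$ is small in terms of $m$, $\delta$ and $\eta$. There are $O(1)$ pieces, and the frequency cutoffs are bounded on $L^2$ and $L^\infty$.

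In a nonzero piece choose a frequency $P_0$ and a point $t_0$. If $|P_0^{(i)}(t_0)|\ge\eta\lambda$ for some $i<j$, then $(\mathrm S_{j-1})$ applies to that piece with $\eta/2$. Otherwise $|P_0^{(j)}(t_0)|\ge\eta\lambda$, and (\ref{eq:Lambda}) holds on the fourfold disc with $\Lambda=P_0^{(j)}(t_0)/j!$. Rescaling that disc proves the step.

\medskip
Define
\begin{equation*}
\mathsf d(t,P)\triangleq\max_{i<j}|P^{(i)}(t)/\Lambda|^{1/(j-i)} .
\end{equation*}
Taylor's formula and (\ref{eq:Lambda}) give
\begin{equation}
\mathsf d(t',P)\le C_1\big(\mathsf d(t,P)+|t-t'|\big), \label{eq:quasi}
\end{equation}
where $C_1$ depends only on $j$. For dyadic $\rho\le1/2$ and $z\in\rho\mathbb G$, let $\psi_{\rho,z}(t)\triangleq\psi((t-z)/\rho)$. Only centers with $|z|\le3/2$ will matter.

Let $\chi_{\rho,z}(P)$ be a fixed smooth bump evaluated at $(P^{(i)}(z)/(\Lambda\rho^{j-i}))_{i<j}$. We take it equal to one when $\mathsf d(z,P)\le2C_1\rho$, and to zero when $\mathsf d(z,P)\ge4C_1\rho$. It is a fixed bump composed with a linear map, so these multipliers are uniformly bounded on $L^\infty$.

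Put $\Psi_\rho(t,P)\triangleq\sum_z\psi_{\rho,z}(t)\chi_{\rho,z}(P)$, and choose a dyadic $\rho_*\le1/2$ with $\lambda\rho_*^{j+1}$ comparable to one. We split the integral that defines the multiplier of $A_\varphi$ according to
\begin{equation}
1=(1-\Psi_{1/2})+\sum_{\rho_*<\rho\le1/2}(\Psi_\rho-\Psi_{\rho/2})+\Psi_{\rho_*}. \label{eq:split}
\end{equation}
By (\ref{eq:quasi}), $\mathsf d(t,P)\ge\rho$ on the support of $\psi_{\rho,z}(t)(1-\chi_{\rho,z}(P))$. The first term of (\ref{eq:split}) is a sum of $O(1)$ such products with $\rho=1/2$, so it is covered by $(\mathrm S_{j-1})$.

\Step{2}{Each remaining term of (\ref{eq:split}), at scale $\rho$, contributes a function $\sum_{z\in\rho\mathbb G}F_z$. The spectrum of $F_z$ lies in that of $f$ and in $\{\mathsf d(z,P)\le C_2\rho\}$, with $C_2$ depending only on $j$. Moreover,
\begin{equation}
\sum_z\|F_z\|_{2j}^{2j}\le C\rho^{4j}(\lambda\rho^{j+1})^{\varepsilon-2}\|f\|_\infty^{2j-2}\|f\|_2^2 . \label{eq:pieces}
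\end{equation}}

\Proof
Write
\begin{equation*}
\Psi_\rho-\Psi_{\rho/2}=\sum_{z,z'}\psi_{\rho,z}\psi_{\rho/2,z'}\,(\chi_{\rho,z}-\chi_{\rho/2,z'}),
\end{equation*}
and let $F_z$ collect the $O(1)$ nonzero terms with a given $z$. In such a term one of the two cutoffs differs from one, and one of them differs from zero. By (\ref{eq:quasi}), $\rho/2\le\mathsf d(t,P)\le C_2\rho$ and $\mathsf d(z,P)\le C_2\rho$ on its support.

After rescaling, the hypotheses of $(\mathrm S_{j-1})$ therefore hold with $\lambda\rho^{j+1}$ in place of $\lambda$. The upper bound on the norm of the rescaled polynomial uses (\ref{eq:Lambda}) for the coefficients of order at least $j$. Hence
\begin{equation*}
\|F_z\|_{2j}^{2j}\le C\rho^{4j}(\lambda\rho^{j+1})^{\varepsilon-2}\|f\|_\infty^{2j-2}\int_{\mathsf d(z,P)\le C_2\rho}|\hat f|^2 .
\end{equation*}
For the term $\Psi_{\rho_*}$ the same bound is trivial.

It remains to check that the regions of integration have bounded overlap. If $P$ belongs to those of $z$ and $z'$, then (\ref{eq:Lambda}) gives
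\begin{equation*}
\tfrac12|\Lambda||z-z'|\le|P^{(j-1)}(z)-P^{(j-1)}(z')|\le2C_2|\Lambda|\rho .
\end{equation*}
So each $P$ belongs to $O(1)$ regions, and (\ref{eq:pieces}) follows.

\Step{3}{If $\delta$ is small enough, functions with those spectra satisfy
\begin{equation}
\Big\|\sum_zF_z\Big\|_{2j}^{2j}\le C\rho^{-\varepsilon}\Big(\sum_z\|F_z\|_{2j}^2\Big)^j . \label{eq:dec}
\end{equation}}

\Proof
Choose an integer $N$ with $9^jj!\le N^\varepsilon$. For a half-open square $Q$, put $F_Q\triangleq\sum_{z\in Q}F_z$. Suppose that $Q$ has center $z_Q$ and side $\sigma\in[\rho/\delta,1]$. Let $z\in Q$, and let $P$ be in the spectrum of $F_z$. Taylor's formula around $z$ gives
\begin{equation}
\frac{\nu!\,P^{(j-\nu)}(z_Q)}{j!\,\Lambda\sigma^\nu}=\Big(\frac{z_Q-z}\sigma\Big)^\nu+O_j(\delta),\qquad\nu=1,\ldots,j. \label{eq:powers}
\end{equation}

The left side of (\ref{eq:powers}) is linear in $P$. Suppose that $F_{z_1}\cdots F_{z_j}$ and $F_{z_1'}\cdots F_{z_j'}$ are not orthogonal, so that their spectra meet. Then the first $j$ power sums of the numbers $(z_Q-z_l)/\sigma$ and of the numbers $(z_Q-z_l')/\sigma$ agree up to $O_j(\delta)$. By Newton's identities and the continuity of the roots of a monic polynomial, we can fix $\delta$ so that, after a permutation, $|z_l-z_l'|<\sigma/N$ for all $l$.

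Divide $Q$ into $N^2$ equal squares $Q'$, and expand $F_Q^j$ into products $F_{Q_1'}\cdots F_{Q_j'}$. Each product is orthogonal to all but at most $9^jj!$ of them. By H\"older's inequality,
\begin{equation*}
\|F_Q\|_{2j}^{2j}\le9^jj!\sum_{Q_1',\ldots,Q_j'}\|F_{Q_1'}\cdots F_{Q_j'}\|_2^2\le N^\varepsilon\Big(\sum_{Q'}\|F_{Q'}\|_{2j}^2\Big)^j .
\end{equation*}
Start from $O(1)$ unit squares and iterate until the side falls below $\rho/\delta$. This takes at most $1+\log_N(1/\rho)$ rounds. Each final square contains $O(\delta^{-2})$ centers, and the Cauchy--Schwarz inequality gives (\ref{eq:dec}).

\Step{4}{$(\mathrm S_j)$ holds, and $(\mathrm S_{m-1})$ implies Lemma~\ref{lem:curve}.}

\Proof
There are $O(\rho^{-2})$ centers. By (\ref{eq:dec}), H\"older's inequality and (\ref{eq:pieces}),
\begin{align*}
\Big\|\sum_zF_z\Big\|_{2j}^{2j}
&\le C\rho^{-\varepsilon}\rho^{-2(j-1)}\rho^{4j}(\lambda\rho^{j+1})^{\varepsilon-2}\|f\|_\infty^{2j-2}\|f\|_2^2\\
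&=C\rho^{j\varepsilon}\lambda^{\varepsilon-2}\|f\|_\infty^{2j-2}\|f\|_2^2 .
\end{align*}
The $2j$th roots are summable over dyadic $\rho$, which proves $(\mathrm S_j)$.

Let $\Pi_\lambda$ be a smooth projection onto $\{\lambda/2\le\|P\|\le2\lambda\}$. All these polynomials satisfy the hypothesis of $(\mathrm S_{m-1})$, with $\eta$ depending only on $m$. So, for $s=\max(2,2m-2)$ and every set $E$ of finite measure,
\begin{equation*}
\|A_\varphi\Pi_\lambda1_E\|_s^s\le C\lambda^{\varepsilon-2}|E| .
\end{equation*}
The operator $A_\varphi\Pi_\lambda$ is also bounded on $L^\infty$, uniformly in $\lambda$. Marcinkiewicz's interpolation theorem for restricted types bounds its $L^p$ norm by $C\lambda^{(\varepsilon-2)/p}$ for $p>s$. Summing over dyadic frequencies proves the lemma.

\section{A continuity property of analytic averages}\label{app:group}

\begin{lemma}\label{lem:group}
Assume Hypothesis 1. Let $\varphi$ be integrable with compact support in $\Theta$, and let $\mathcal Kf\triangleq\int\varphi(\bm t)\,f\circ H(\bm t)\,d\bm t$. Then, as $V\to0$ in $\mathfrak g$,
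\begin{equation*}
\sup_{\|f\|_2\le1}\|(\mathcal Kf)\circ e^V-\mathcal Kf\|_2\to0 .
\end{equation*}
\end{lemma}

The idea of iterating $\mathcal K\mathcal K^*$ until its kernel has a density is the one used in \cite{CNSW}, and Step 1 is a form of the orbit theorem \cite{Sussmann}. Let $\mathcal G$ be the connected Lie subgroup of $GL_\ell(\mathbb R)$ with Lie algebra $\mathfrak g$; it need not be closed. Along any path in $\Theta$, the matrix $H(\bm s)^{-1}H(\bm t)$ has logarithmic derivative in $\mathfrak g$, so it belongs to $\mathcal G$. A {\it word} is a map $\Theta^{2\nu}\to\mathcal G$ of the form $\prod_{i=1}^\nu H(\bm s_i)^{-1}H(\bm t_i)$.

\Step{1}{Some word is a submersion outside a null set.}

\Proof
For a word $\Phi$ at a given point, let $E_\Phi\subset\mathfrak g$ be the image of $\Phi^{-1}d\Phi$. Concatenation gives $E_{\Phi\Psi}=\Psi^{-1}E_\Phi\Psi+E_\Psi$. Choose a word and a point that maximize the dimension of $E\triangleq E_\Phi$. By appending the inverse word we may assume that $\Phi=I$ at that point.

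For any $\Psi=H(\bm s)^{-1}H(\bm t)$ we then have $E_{\Phi\Psi\Phi}=\Psi^{-1}E\Psi+E_\Psi+E$. Maximality forces $E_\Psi\subset E$ and $\Psi^{-1}E\Psi\subset E$. The first inclusion says that $E$ contains the generators of $\mathfrak g$. Differentiating the second at $\bm t=\bm s$ shows that $E$ is stable under brackets with those generators. Hence $E=\mathfrak g$. Since $\Phi$ is analytic on a connected domain, it has full rank almost everywhere.

\Step{2}{Lemma~\ref{lem:group} holds.}

\Proof
The operators $\mathcal U_Af\triangleq|\det A|^{1/2}f\circ A$ are unitary, and $\mathcal U_A\mathcal U_{A'}=\mathcal U_{A'A}$. Thus $\mathcal S\triangleq\mathcal K\mathcal K^*$ is an integral of the operators $\mathcal U_{H(\bm s)^{-1}H(\bm t)}$ against an integrable weight. By Step 1, for some $\nu$,
\begin{equation*}
\mathcal S^\nu=\int_{\mathcal G}\mu(A)\,\mathcal U_A\,dA ,
\end{equation*}
where $\mu$ is integrable with respect to the right Haar measure.

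Put $\mathcal D\triangleq\mathcal U_{e^V}-I$. By the continuity of translations in $L^1(\mathcal G)$,
$\|\mathcal D\mathcal S^\nu\|\le\|\mu(\cdot\,e^{-V})-\mu\|_1\to0$. For every $\delta>0$ we have $0\le\mathcal S\le\delta I+\delta^{1-\nu}\mathcal S^\nu$, so
\begin{equation*}
\|\mathcal D\mathcal K\|^2=\|\mathcal D\mathcal S\mathcal D^*\|\le4\delta+2\delta^{1-\nu}\|\mathcal D\mathcal S^\nu\| .
\end{equation*}
Hence $\|\mathcal D\mathcal K\|\to0$. Since $\det e^V\to1$, the lemma follows.

\end{document}
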